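# On the Totality Problem for Existential Local First-Order Logics with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sentence of first-order logic with data specifies an input-output relation once its data values and predicates are divided into inputs and outputs. We ask whether this relation is *total*, that is, whether every input admits a correct output. We answer this question for the existential local fragments of Bollig, Sangnier and Stietel, under their GandALF 2022 semantics, for every positive radius and all numbers of input and output values. Each case is $\Pi_2^{\rm EXP}$-complete, ${\rm EXP}^{\rm NEXP}$-complete or undecidable. The frontier differs from that of satisfiability: with radius 2, one input value and one output value, totality is undecidable even without unary predicates. If inputs are never compared with outputs, this case becomes decidable, and it is $\Pi_2^{\rm 2EXP}$-complete when unary predicates are allowed.

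## 1 Introduction

Data logics describe structures whose elements carry values from an infinite domain. With two values per element, first-order satisfiability is undecidable [15]. Decidability is usually recovered by allowing only two variables, over data words [3] or over unordered structures with two equivalence relations [16].

Bollig, Sangnier and Stietel proposed locality as another restriction [4, 5, 6]: values are compared only within distance $r$ of a reference element. In [5], they classified satisfiability when the reference elements are quantified existentially. It is NEXP-complete for radius 1, and N2EXP-complete for radius 2 with two values. It is undecidable for radius 3 with two values and for radius 2 with three.

Their intended application is the specification of distributed algorithms, where an element is a process with input and output values. Satisfiability then means that *some* input has a correct output. An implementation can exist only if *every* input has one. We call this property *totality*. To our knowledge, it has not been studied for these logics.

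We classify totality for every fixed radius $r\ge1$ and all fixed numbers $I$ of input values and $O$ of output values with $I+O\geq 1$. The unary predicates are part of the instance, and the decidable entries below are completeness results.

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $I+O=1$ | $\Pi_2^{\rm EXP}$ | $\Pi_2^{\rm EXP}$ | $\Pi_2^{\rm EXP}$ |
| $I=0,\ O=2$ | $\Pi_2^{\rm EXP}$ | ${\rm EXP}^{\rm NEXP}$ | undecidable |
| $I=0,\ O\ge3$ | $\Pi_2^{\rm EXP}$ | undecidable | undecidable |
| $I=1,\ O\ge1$ | $\Pi_2^{\rm EXP}$ | undecidable | undecidable |
| $I\ge2$ | undecidable | undecidable | undecidable |

Both decidable fragments of [5] thus split according to which values are inputs. For $r=2$ and $I=O=1$, we also locate the cause of undecidability. One reference element and no predicates suffice for it, whereas forbidding comparisons between inputs and outputs makes the problem $\Pi_2^{\rm 2EXP}$-complete. The ${\rm EXP}^{\rm NEXP}$ entry comes from a result that does not mention locality: it is ${\rm EXP}^{\rm NEXP}$-complete to decide whether every nonempty finite labelled set can be expanded, by unary predicates and one equivalence relation, to a model of a given first-order sentence.

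The closest earlier work concerns reactive synthesis with data [1, 10], where two players build a data word over an unbounded number of rounds. Here there is one round, and the output includes new data values. Our algorithms use a counting normal form like that of [1], and decompositions of linear sets in the style of [7, 17]. We credit other ideas where we use them.

**Outline.** Section 2 defines the logics and the totality problem. Section 3 treats the decidable cases, and Section 4 the undecidable ones.

## 2 Structures and first-order logic

### 2.1 Data Structures

We write $[n]=\{0,\dots,n-1\}$, and $\|\cdot\|$ for the maximum norm. Let $\Sigma$ be a finite set of unary predicates. A *$D$-data structure* $\mathfrak A=(A,(P_\sigma)_{\sigma\in\Sigma},f_1,\dots,f_D)$ consists of a nonempty finite set $A$, subsets $P_\sigma\subseteq A$, and maps $f_i:A\to\mathbb N$. A pair $(a,i)$ is a *field*, with value $f_i(a)$. The *colour* of an element is the set of predicates it satisfies. When $D=1$, a *class* is a nonempty set of the form $f_1^{-1}(d)$.

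### 2.2 First-Order Logic and its existential local fragment

The logic dFO is first-order logic with atoms $\sigma(x)$, $x=y$ and $x\sim_{ij}y$, the last meaning $f_i(x)=f_j(y)$. When $D=1$ we write $x\sim y$. A formula is *diagonal-free* if all its data atoms have $i=j$.

The *data graph* joins two fields if they belong to the same element or have the same value. The ball $B_r(a)$ consists of the fields at distance at most $r$ from a field of $a$. The *$r$-view* of $a$ is obtained from $\mathfrak A$ by giving pairwise distinct fresh values to all fields outside $B_r(a)$. We use two consequences of these definitions (cf. [5, Lemma 1]).

- **(V1)** A field $(b,j)$ is in $B_1(a)$ iff $f_j(b)$ is a value of $a$. It is in $B_2(a)$ iff some value of $b$ is a value of $a$.
- **(V2)** Fields with equal values in a view have equal values in $\mathfrak A$.

The logic $\exists$-$r$-Loc-dFO of [5] has the grammar
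$$\varphi::=\langle\!\langle\psi\rangle\!\rangle^r_x\mid x=y\mid x\ne y\mid\exists x.\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi ,$$
where $\psi$ is a dFO formula with no free variable other than $x$. The formula $\langle\!\langle\psi\rangle\!\rangle^r_x$ holds if $\psi$ holds in the $r$-view of $x$.

### 2.3 The totality problem

Let $D=I+O$. A *specification* is a sentence $\varphi$ over $D$-data structures, together with a partition $\Sigma=\Sigma_{\rm in}\uplus\Sigma_{\rm out}$. An *input* is an $I$-data structure over $\Sigma_{\rm in}$. A *completion* keeps the input and its universe, and adds interpretations of $\Sigma_{\rm out}$ and of $f_{I+1},\dots,f_D$. An input is *completable* if some completion satisfies $\varphi$. The specification is *total* if every input is completable.

We write ${\rm Tot}(r,I,O)$ for the problem of deciding totality of $\exists$-$r$-Loc-dFO specifications, and ${\rm Tot}({\rm dFO},I,O)$ for dFO specifications.

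**Example 1.** Let $I=O=1$. The sentence $\exists x.\langle\!\langle\forall y.\,x\sim_{12}y\rangle\!\rangle^1_x$ specifies consensus and is total. The sentence
$$\exists x.\langle\!\langle\forall y.\,x\sim_{12}y\wedge(x\sim_{11}y\Rightarrow x=y)\rangle\!\rangle^1_x$$
also requires the chosen value to identify a single process. It is satisfiable but not total.

**Remark 1.** As in [5], a view retains the whole universe. The journal version [6] instead deletes the elements with no field in the ball. Existential sentences are then preserved under adding elements with fresh values, so they cannot specify consensus. Our table concerns the semantics of [5]. Remark 2 returns to the other one.

"Exponential" means $2^{\rm poly}$, and "doubly exponential" means $2^{2^{\rm poly}}$. A language $L$ is in $\Pi_2^{\rm EXP}={\rm coNEXP}^{\rm NP}$ if there are a polynomial $p$ and a language $G\in{\rm NP}$ such that
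$$w\in L\iff u\#w\in G\text{ for all binary words }u\text{ of length }2^{p(|w|)}.$$
Length $2^{2^{p(|w|)}}$ defines $\Pi_2^{\rm 2EXP}$. The class ${\rm EXP}^{\rm NEXP}$ is deterministic exponential time with a NEXP oracle, where queries may be exponentially long. It contains N2EXP and coN2EXP, and is contained in $\Pi_2^{\rm 2EXP}$. Hardness refers to polynomial-time many-one reductions.

## 3 Decidability results

### 3.1 Preliminary results: counting and tableaux

To *truncate* a number at $q\geq1$ is to replace it by its minimum with $q$.

**Lemma 1.** *Suppose that two finite sets have the same size, or both have at least $qc$ elements. For every colouring of the first with $c$ colours, the second has a colouring with the same colour counts after truncation at $q$.*

*Proof.* In the second case, some colour occurs at least $q$ times. Reproduce the truncated counts, and give that colour to all remaining elements. □

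Consider 1-data structures with $c=2^{|\Sigma|}$ colours, and fix $q\ge1$. The *type* of a class is its vector of colour counts, truncated at $q$. The *profile* $\tau$ of a set of classes maps each type $t$ to the number of classes of type $t$, truncated at $q$. A *linear set* is a set
$$L(b,P)=\Big\{b+\sum_{p\in P}\lambda_pp\ \Big|\ \lambda_p\in\mathbb N\Big\},$$
with *base* $b$ and a finite set $P$ of *periods*. Let $b_\tau=\sum_t\tau(t)\,t$. Let $P_\tau$ consist of the types $t$ with $\tau(t)=q$, and of the unit vectors of the colours $\gamma$ such that $t(\gamma)=q$ for some $t$ with $\tau(t)\ge1$.

**Lemma 2.** *Structures with the same profile satisfy the same sentences of quantifier rank at most $q$. The colour count vectors of the structures with profile $\tau$ form the set $L(b_\tau,P_\tau)$.*

*Proof.* In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator maintains a type-preserving bijection between the classes visited so far. Before each round fewer than $q$ elements have been chosen. Hence an unvisited class, or an unchosen element of a visited class, can always be matched.

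The smallest structure with profile $\tau$ has count vector $b_\tau$. The others are exactly those obtained from it by adding classes of types already present $q$ times, and adding elements to classes that already have $q$ elements of that colour. □

The smallest structure has at most $q(q+1)^c\cdot qc$ elements. So we can decide in doubly exponential time whether a profile satisfies a given sentence of rank $q$.

Now let $\pi:\mathbb N^c\to\mathbb N^d$ be given by a 0/1 matrix, and set
$$H=qc,\qquad\Delta=d!\,H^d,\qquad R=q(q+1)^cH+(H+1)^d\Delta H.$$
A *candidate* is a pair $(b,Q)$ with $b\in\{0,\dots,R\}^d$ and $Q\subseteq\{0,\dots,H\}^d$ linearly independent. It *belongs to* $\tau$ if $Q\subseteq\pi(P_\tau)$ and $b\in\pi(L(b_\tau,P_\tau))$. When $q,c,d$ are at most exponential, there are only doubly exponentially many candidates, although there can be triply exponentially many profiles.

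**Lemma 3.** *The set $\pi(L(b_\tau,P_\tau))$ is the union of the sets $L(b,Q)$ over the candidates belonging to $\tau$. From a candidate one can compute in polynomial time an existential Presburger formula expressing $v\notin L(b,Q)$.*

*Proof.* One inclusion is clear. For the other, write $v=\pi(b_\tau)+\sum_p\lambda_pp$, where $p$ ranges over $\pi(P_\tau)\setminus\{0\}$ and $\lambda$ is lexicographically least. Let $Q=\{p\mid\lambda_p\ge\Delta\}$. If $Q$ were dependent, Cramer's rule would give a nonzero integer relation $z$ among its members with $\|z\|\le\Delta$. Both $\lambda+z$ and $\lambda-z$ would represent $v$, and one of them would be smaller than $\lambda$. So $Q$ is independent. Moving the other terms into the base gives a candidate.

For the second claim, extend $Q$ by unit vectors to an invertible matrix $U$, and put $y=|\det U|\,U^{-1}(v-b)$. Then $v\in L(b,Q)$ iff the entries of $y$ indexed by $Q$ are nonnegative multiples of $|\det U|$ and the others vanish. The negation is existential, since non-divisibility is expressed by guessing a quotient and a remainder. □

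We also use that a satisfiable existential Presburger formula, with coefficients in binary, has a solution of polynomial bit length [21].

Our lower bounds use the usual encoding of a nondeterministic machine by tiles. An *accepting tableau* for a word $u$ is a tiled square that spells $u$ followed by blanks in its first row, contains an accepting tile, and obeys fixed constraints on adjacent cells and on the border. If the side exceeds both $|u|$ and the running time by more than 2, such a tableau exists iff $u$ is accepted.

With $e$ predicates, an element can carry a number in $[E]$, where $E=2^e$. A *grid* is a 1-data structure with the following properties (cf. [20]).

- Each class has exactly one element with each *address* in $[E]$.
- Each element carries two further bits, so each class denotes a pair in $[2^E]^2$.
- Each pair is denoted by exactly one class.

Equality of the row or column numbers of two classes is expressed by comparing bits at equal addresses. Successor is expressed by the existence of an address where the bits are $(0,1)$, with $(1,0)$ at all lower addresses and equal bits at all higher ones. For the last property, we require that $(0,0)$ occurs, that no pair occurs twice, and that every non-maximal component can be incremented. Thus grids, and tableau constraints on their classes, are described by formulas of size polynomial in $e$. A grid has $E\cdot4^E$ elements.

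### 3.2 One output value without locality

We first determine the complexity of ${\rm Tot}({\rm dFO},0,1)$. Up to isomorphism, an input is a nonzero vector in $\mathbb N^d$, where $d=2^{|\Sigma_{\rm in}|}$. The upper bound uses the census technique, as in [13].

**Lemma 4.** *The problem ${\rm Tot}({\rm dFO},0,1)$ is in ${\rm EXP}^{\rm NEXP}$.*

*Proof.* Let $q$ be the rank of the sentence, and let $\pi$ count the elements of each input colour. Call a candidate *good* if it belongs to the profile of a model. By Lemmas 2 and 3, the completable inputs are the union of the sets $L(b,Q)$ over the good candidates. Goodness is verified in nondeterministic doubly exponential time, by guessing $\tau$ and a representation of $b$.

The same time bound holds for the question "are there at least $k$ good candidates?". Padded to exponential length, this is a NEXP query. Binary search finds the exact number $k$ with exponentially many queries.

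A last query asks for $k$ distinct good candidates and a nonzero vector outside all their linear sets. By Lemma 3 and [21], it suffices to guess a vector with doubly exponentially many bits, so this is again a NEXP query after padding. The guessed list must contain every good candidate. Hence the answer is positive iff the specification is not total. □

The lower bound has three steps. We show that a specification can select linear sets by a NEXP computation. We then encode an oracle computation by congruences. Finally, we turn the congruences into linear sets with small entries.

Let $d=2^k$. A *table* is a set $Z\subseteq[2d]\times[d]\times[2d]$, identified with its characteristic word of length $4d^3$. It defines vectors $p_\ell\in\mathbb N^d$ and a linear set by
$$p_\ell(j)=|\{h\mid(\ell,j,h)\in Z\}|,\qquad L_Z=L(p_0,\{p_1,\dots,p_{2d-1}\}).$$
Given a base and fewer than $2d$ periods, all with entries at most $2d$, we obtain their table by writing the entries in unary and padding with zero periods.

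**Lemma 5.** *Fix $G\in{\rm NEXP}$. Given a word $w$ and $k$ in unary, one can compute in polynomial time an instance of ${\rm Tot}({\rm dFO},0,1)$ that is total iff $\bigcup_{Z\#w\in G}L_Z=\mathbb N^d$.*

*Proof.* Choose $e\ge3k+2$, polynomial in $k+|w|$, so that side $2^E$ suffices for the tableaux of a machine for $G$ on the words $Z\#w$. Put $F=4E$ and $T=F\,2^{F-1}$. Then $T\ge E\cdot4^E+4d^3$.

The input predicates mark some elements as *work elements*, and give every other element a number $j\in[d]$. An input thus determines the number $t$ of work elements and a vector $v\in\mathbb N^d$ counting the others. All further labels are outputs. The sentence is $\mathit{small}\vee(\mathit{run}\wedge\mathit{sum})$, with the following parts.

- *small*: Each work element carries a number in $[F]$. Work elements of the same class carry different numbers. Different classes containing work elements yield different sets of numbers.
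- *run*: Two disjoint sets of work elements are marked. The elements of the first carry triples, which form a table $Z$. The second is a grid labelled with an accepting tableau for $Z\#w$.
- *sum*: Each non-work element extends its number $j$ to a triple $(\ell,j,h)$. Call a *block* the set of non-work elements of a class, if nonempty. In each block $\ell$ is constant, and the members carry exactly the triples of $Z$ starting with $\ell$, once each. There is at most one block with $\ell=0$, and there is one if $Z$ has a triple starting with $0$.

These sentences have polynomial size. In *run*, the letter in a column $i<4d^3$ is tied to $Z$ by comparing the $3k+2$ low bits of $i$ with the triples of the marked elements.

An input can be completed to satisfy *small* iff $t$ is a sum of sizes of distinct nonempty subsets of $[F]$. All these sizes add up to $T$, and, in increasing order, each is at most one more than the sum of the preceding ones. So the condition is exactly $t\le T$.

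For a given $Z$, the sentence *sum* can be satisfied iff $v\in L_Z$. If $t>T$, there are enough work elements to satisfy *run* with any $Z$ such that $Z\#w\in G$, and no other $Z$ is possible. Hence an input is completable iff $t\le T$ or $v\in\bigcup_{Z\#w\in G}L_Z$. □

The next lemma combines the maximisation of oracle answers [18] with the encoding of assignments by residues [22].

**Lemma 6.** *Let $L\in{\rm EXP}^{\rm NEXP}$. There are a polynomial $p$ and, for each word $w$ and $n=2^{p(|w|)}$, a set $\mathcal C_w$ of pairs $(\rho,m)$ with $0\le\rho<m$ and $2^{n-1}\le m<2^n$, such that:*

1. *membership in $\mathcal C_w$ is verifiable, uniformly in $w$, in nondeterministic time $2^{n^{O(1)}}$;*
2. *$w\in L$ iff every integer is congruent to $\rho$ modulo $m$ for some $(\rho,m)\in\mathcal C_w$.*

*Moreover, $n$ can be taken larger than any prescribed constant.*

*Proof.* Clock the oracle machine so that it stops within $K=2^{{\rm poly}(|w|)}\ge|w|+4$ steps, whatever the answers. We may enlarge $K$ by any constant power of two. A word $u\in\{0,1\}^K$ determines a run in which the $i$th query receives answer $u_i$. Call $u$ *sound* if every query answered 1 in this run belongs to the oracle. The word $0^K$ is sound.

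The lexicographically greatest sound word answers all queries correctly. Otherwise, changing its first wrong answer to 1 and all later bits to 0 would give a greater sound word. Call $u$ *harmless* if its run accepts or some sound word is greater than $u$. Then $w\in L$ iff every sound word is harmless.

Both properties are verifiable in nondeterministic time $2^{K^{O(1)}}$. By the Cook–Levin construction, we can compute in time $2^{K^{O(1)}}$ a 3-CNF $\Phi(X_1,\dots,X_M)$ such that the sound words are the prefixes of length $K$ of its satisfying assignments. Here $K\le M\le2^{K^a}$ for a constant integer $a$.

Let $p_1,\dots,p_M\le M^2$ be the first $M$ primes, and put $n=4K^{a+1}$. A product of at most $K$ of these primes is at most $2^{n/2}$, so it has a multiple in $[2^{n-1},2^n)$.

An integer $N$ encodes the assignment in which $X_i$ is true iff $p_i$ divides $N$. By the Chinese remainder theorem, every assignment is encoded. Put a pair $(\rho,m)$ from the stated range into $\mathcal C_w$ in either of two cases:

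- $\rho$ falsifies a clause of $\Phi$, and $m$ is divisible by the primes of the variables of that clause;
- the first $K$ bits encoded by $\rho$ form a harmless word, and $m$ is divisible by $p_1\cdots p_K$.

Property 1 holds. An integer is covered by these congruences iff its assignment falsifies $\Phi$ or starts with a harmless word. This gives property 2. □

The moduli are far too large to be entries of a table, so we spread them over many coordinates. Let $d=2n$. For $v=(v^+,v^-)\in\mathbb N^n\times\mathbb N^n$, put $\delta(v)=v^+-v^-$. Call $v$ *balanced* if all its entries are at least $12(\|\delta(v)\|+1)$. Differences with a large common offset are used in a similar way in [12].

For $x\in\mathbb Z^n$, let ${\rm val}(x)=\sum_{j<n}2^jx_j$, and let $\widehat x\in\mathbb N^d$ be the pair of its positive and negative parts. Write ${\rm bin}(m)\in\{0,1\}^n$ for the binary digits of $m$, and $e_j$ for the unit vectors. Let $L_{\rho,m}$ be the linear set with base $\widehat{{\rm bin}(\rho)}$ and the following $3n$ periods:
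$$\widehat{\pm{\rm bin}(m)},\qquad\widehat{\pm(2e_j-e_{j+1})}\quad(j<n-1),\qquad(e_j,e_j)\quad(j<n).$$

**Lemma 7.** *Let $0\le\rho<m$ and $2^{n-1}\le m<2^n$. Every $v\in L_{\rho,m}$ satisfies ${\rm val}(\delta(v))\equiv\rho\pmod m$. Every balanced $v$ satisfying this congruence is in $L_{\rho,m}$.*

*Proof.* The base has value $\rho$, and each period has value $0$ or $\pm m$. This proves the first claim.

For the second, put $Y=\|\delta(v)\|+1$ and $y=\delta(v)-{\rm bin}(\rho)$, so that $\|y\|\le Y$. The integer $\beta={\rm val}(y)/m$ satisfies $|\beta|\le2Y$. Hence $z=y-\beta\,{\rm bin}(m)$ has value $0$ and norm at most $3Y$. Define
$$\alpha_j=2^{-j-1}\sum_{i\le j}2^iz_i .$$
Since ${\rm val}(z)=0$, each $\alpha_j$ is an integer and $\alpha_{n-1}=0$. Moreover $|\alpha_j|\le3Y$ and $z_j=2\alpha_j-\alpha_{j-1}$, where $\alpha_{-1}=0$. Therefore
$$\delta(v)={\rm bin}(\rho)+\beta\,{\rm bin}(m)+\sum_{j<n-1}\alpha_j(2e_j-e_{j+1}).$$
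Add to the base $|\beta|$, respectively $|\alpha_j|$, copies of the periods with the appropriate signs. The resulting $u\in L_{\rho,m}$ has $\delta(u)=\delta(v)$, and its entries are at most $1+2Y+9Y\le12Y$. As $v$ is balanced, $v-u$ is nonnegative. It is therefore a sum of periods $(e_j,e_j)$. □

We now combine the three lemmas. A vector is unbalanced iff it satisfies one of the inequalities
$$v_i<12\big(1\pm(v_j^+-v_j^-)\big)\qquad(i<d,\ j<n).$$
Each involves at most three coordinates, and up to renaming coordinates there is only a constant number of them. The natural solutions of a linear inequality form a finite union of linear sets [9]. Fix such a union for each of these inequalities, and add the unit vectors of the other coordinates as periods. The unbalanced vectors are then the union of an explicit family of linear sets with $d+O(1)$ periods and entries $O(1)$. For $n$ above a constant, these sets have tables, and so do the sets $L_{\rho,m}$.

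Given $L\in{\rm EXP}^{\rm NEXP}$, take $n$ and $\mathcal C_w$ from Lemma 6. Let $G$ contain $Z\#w$ if $Z$ is the table of a member of this family, or of a set $L_{\rho,m}$ with $(\rho,m)\in\mathcal C_w$. The word $Z$ is longer than $n$, so $G\in{\rm NEXP}$.

Every integer equals ${\rm val}(\delta(v))$ for some balanced $v$. By Lemma 7, the sets $L_Z$ with $Z\#w\in G$ therefore cover $\mathbb N^d$ iff the congruences of $\mathcal C_w$ cover $\mathbb Z$, that is, iff $w\in L$. Lemma 5 completes the reduction.

**Theorem 1.** *The problem ${\rm Tot}({\rm dFO},0,1)$ is ${\rm EXP}^{\rm NEXP}$-complete.*

### 3.3 Two data values and balls of radius 2

Following the idea of [5], we replace the values of the reference elements by predicates. Write a local sentence in prenex form $\varphi=\exists x_1\dots\exists x_n.\theta$, where no $x_p$ is quantified again inside a modality. Put $s=nD$. We will *name* distinct values $d_1,\dots,d_s$ that include all values of the $x_p$, and use a new predicate $C_{j,t}(y)$ for $f_j(y)=d_t$. Define
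$$\begin{aligned}
\mathit{named}_j(y)&=\textstyle\bigvee_tC_{j,t}(y),\\
\mathit{same}_{jk}(y,z)&=\textstyle\bigvee_t\big(C_{j,t}(y)\wedge C_{k,t}(z)\big),\\
\mathit{in}_{p,j}(y)&=\textstyle\bigvee_i\mathit{same}_{ij}(x_p,y).
\end{aligned}$$
Let $\mathit{id}_{jk}(y,z)$ be $y=z$ if $j=k$, and false otherwise. Let $\mathit{wf}$ say that, for each $j$, the predicates $C_{j,1},\dots,C_{j,s}$ are disjoint and every $x_p$ satisfies $\mathit{named}_j$.

Now let $r=D=2$, and put $\mathit{vis}_p=\mathit{in}_{p,1}\vee\mathit{in}_{p,2}$. Under each modality centred at $x_p$, replace $y\sim_{jk}z$ by
$$\mathit{id}_{jk}(y,z)\vee\Big(\mathit{vis}_p(y)\wedge\mathit{vis}_p(z)\wedge\big(\mathit{same}_{jk}(y,z)\vee(\neg\mathit{named}_j(y)\wedge\neg\mathit{named}_k(z)\wedge y\sim z)\big)\Big).$$
Erasing the modalities then gives a formula $\theta'$. Let $[\![\varphi]\!]=\exists x_1\dots\exists x_n.(\mathit{wf}\wedge\theta')$. This is a dFO sentence over one data value, computable in polynomial time.

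**Lemma 8.** *A $\Sigma$-labelled set can be expanded to a model of $\varphi$ iff it can be expanded to a model of $[\![\varphi]\!]$.*

*Proof.* Given a model of $\varphi$ and witnesses for the $x_p$, name values and interpret $C_{j,t}$ as intended. By (V1), $\mathit{vis}_p$ holds exactly on the elements whose fields lie in $B_2(x_p)$. Such an element has at most one unnamed field. Let the single value $f(b)$ be an unnamed value of $b$ if there is one, and arbitrary otherwise. Each translated atom then has the truth value of the original atom in the view.

Conversely, given a model of $[\![\varphi]\!]$ with data function $f$, choose distinct $d_t$ outside its image. Put $f_j(b)=d_t$ if $C_{j,t}(b)$ holds, and $f_j(b)=f(b)$ if there is no such $t$. Then $C_{j,t}=f_j^{-1}(d_t)$, and $\sim$ expresses equality of unnamed fields. Again the translation of every atom is exact. □

Treating the $C_{j,t}$ as output predicates reduces ${\rm Tot}(2,0,2)$ to ${\rm Tot}({\rm dFO},0,1)$. For the converse reduction, map $\psi$ to $\exists x.\langle\!\langle\psi\rangle\!\rangle^2_x$, as in [5]. A model of $\psi$ becomes its own 2-view when a constant second value is added. A view satisfying $\psi$ gives a model of $\psi$ on the same labelled set.

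**Theorem 2.** *The problem ${\rm Tot}(2,0,2)$ is ${\rm EXP}^{\rm NEXP}$-complete.*

**Remark 2.** Under the semantics of [6], Theorem 1 shows that totality is ${\rm EXP}^{\rm NEXP}$-complete for $I=O=1$ and $r\ge2$. There it suffices to consider inputs with one class: we can complete one class while avoiding the other input values, and give fresh outputs to all other elements. On such inputs every view is the whole structure. The first value can then be replaced by a predicate marking the output class, if any, that carries the input value. This gives an instance of ${\rm Tot}({\rm dFO},0,1)$. Conversely, any instance of that problem can be placed under a modality and read on the second values.

We return to the semantics of [5], and let $I=O=1$ with $\varphi$ diagonal-free. A *witness* for an input $\mathfrak A$ consists of distinct values $d_1,\dots,d_s$ and a model of $[\![\varphi]\!]$ such that:

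- the model has the universe and the input predicates of $\mathfrak A$;
- $C_{1,t}=f_1^{-1}(d_t)$ for every $t$;
- every *unnamed* class of $\mathfrak A$, meaning one whose value is not a $d_t$, is a class of the model.

The union $X$ of the named classes may be partitioned freely.

**Lemma 9.** *For diagonal-free $\varphi$, an input is completable iff it has a witness.*

*Proof.* Given a completion satisfying $\varphi$, name values as before. Choose $f$ whose classes are the unnamed input classes and the nonempty sets $X\cap f_2^{-1}(d)$. On elements with unnamed first fields, $\sim$ is equality of first values. Elements satisfying some $\mathit{vis}_p$ and having unnamed second fields lie in $X$, where $\sim$ is equality of second values. These are the only uses of $\sim$ in $[\![\varphi]\!]$.

Conversely, given a witness, rename the values of its data function $f$ to avoid the $d_t$. Keep $f_1$, and define $f_2$ as in Lemma 8. Then $C_{j,t}=f_j^{-1}(d_t)$, and both uses of $\sim$ are again exact. □

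**Lemma 10.** *For diagonal-free sentences, ${\rm Tot}(2,1,1)$ is in $\Pi_2^{\rm 2EXP}$.*

*Proof.* Let $q$ be the rank of $[\![\varphi]\!]$ and $c$ its number of colours. The *input type* of a class is its vector of input colour counts, truncated at $qc$. By Lemma 1, the types that a class can take in an expansion depend only on its input type. Suppose that $\mathfrak A$ is not completable.

We first bound the number of classes. Let $K=q(q+1)^c$. Obtain $\mathfrak A_0$ by keeping $K+s$ classes of each input type, or all of them if there are fewer. Suppose that $\mathfrak A_0$ has a witness. We may assume that the $d_t$ absent from $\mathfrak A_0$ are absent from $\mathfrak A$. For each input type, the two inputs have equally many unnamed classes, or both have at least $K$. Apply Lemma 1 to these classes, using their types in the witness as colours, and leave $X$ unchanged. This gives a structure on $A$ with the same profile, hence a witness for $\mathfrak A$, which is impossible. So $\mathfrak A_0$ is not completable, and its number $N$ of classes is at most doubly exponential.

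We next bound the sizes of the classes. Fix the list of input types of $\mathfrak A_0$. An input with this list is given by count vectors $v_1,\dots,v_N$. A choice of named classes is a partial injection $\nu$ from $\{1,\dots,s\}$ to $\{1,\dots,N\}$, and there are doubly exponentially many. Let $v_\nu$ concatenate the vectors $v_{\nu(t)}$, with zero where $\nu$ is undefined. Let $\pi$ count the elements of each input colour in each $C_{1,t}$.

Call a profile $\tau$, possibly zero, *suitable for $\nu$* if:

- every colour occurring in $\tau$ contains exactly one predicate $C_{1,t}$;
- the unnamed classes can take types that avoid all $C_{1,t}$ and, together with $\tau$, give a profile satisfying $[\![\varphi]\!]$.

Suitability depends only on $\nu$ and the fixed list. By Lemma 2, a witness exists iff
$$v_\nu\in\pi(L(b_\tau,P_\tau))\quad\text{for some }\nu\text{ and some }\tau\text{ suitable for }\nu.\tag{1}$$
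By Lemma 3, the negation of (1) is a conjunction of doubly exponentially many conditions $v_\nu\notin L(b,Q)$. Adding the constraints that fix the input types gives a satisfiable existential Presburger formula of doubly exponential size. By [21], some non-completable input has count vectors with doubly exponentially many bits in total.

The algorithm universally chooses count vectors of this total length. It then verifies (1) in nondeterministic doubly exponential time, by guessing $\nu$, $\tau$, colourings of the truncated unnamed classes, and the coefficients of the periods. □

For hardness, let $L\in\Pi_2^{\rm 2EXP}$ be given by $p$ and $G\in{\rm NP}$. Take as input predicates those of a sufficiently large grid, read on the first values, and one more bit. In a grid, let $u$ be the word formed by this bit on the elements of address 0 in the first $2^{2^{p(|w|)}}$ cells of row 0. These cells are those whose column bits vanish from address $2^{p(|w|)}$ on. Let $\mathit{tab}$ say that the output predicates describe an accepting tableau for $u\#w$, and consider
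$$\exists x.\langle\!\langle(\forall y.\,x\sim_{22}y)\wedge(\mathit{grid}\Rightarrow\mathit{tab})\rangle\!\rangle^2_x .$$
By (V1) and (V2), the first conjunct holds iff all output values are equal, and then the view is the whole structure. So this diagonal-free specification is total iff $w\in L$.

**Theorem 3.** *The restriction of ${\rm Tot}(2,1,1)$ to diagonal-free sentences is $\Pi_2^{\rm 2EXP}$-complete.*

### 3.4 Balls of radius 1 and any number of output values

Let $r=1$ and $I\le1$. We use the same predicates, but now replace $y\sim_{jk}z$ under a modality centred at $x_p$ by
$$\mathit{id}_{jk}(y,z)\vee\big(\mathit{in}_{p,j}(y)\wedge\mathit{same}_{jk}(y,z)\big).$$
By (V1), this translation is exact. Together with $\mathit{wf}$, it gives a sentence $[\![\varphi]\!]'$ without data atoms.

For $I=1$ and distinct values $\vec d=(d_1,\dots,d_s)$, let $\mathfrak A[\vec d]$ be the input with $f_1$ replaced by the predicates $C_{1,t}=f_1^{-1}(d_t)$. For $I=0$, let $\mathfrak A[\vec d]=\mathfrak A$. Then $\mathfrak A$ is completable iff some $\mathfrak A[\vec d]$ can be expanded to a model of $[\![\varphi]\!]'$. To recover a completion, give an output field the value $d_t$ if $C_{j,t}$ holds, and a fresh value if it is unnamed.

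**Lemma 11.** *For $r=1$ and $I\le1$, a specification that is not total has a non-completable input of at most exponential size.*

*Proof.* Let $q$ and $c$ be the rank and the number of colours of $[\![\varphi]\!]'$, and put $K=qc$. By Lemma 1, and Lemma 2 for structures with one class, whether $\mathfrak A[\vec d]$ can be expanded to a model depends only on its colour counts truncated at $K$. This settles $I=0$.

Let $I=1$ and let $\mathfrak A$ be non-completable. For each input colour $\gamma$, select $K+s$ classes containing $\gamma$, or all of them if there are fewer. Delete the unselected classes, and truncate the colour counts of each selected class at $K$. The result $\mathfrak A_0$ has at most exponential size.

Consider any $\vec d$, assuming again that the $d_t$ absent from $\mathfrak A_0$ are absent from $\mathfrak A$. In each named class, the truncated counts agree. Now count the elements of colour $\gamma$ outside the named classes. If all classes containing $\gamma$ were selected, the two counts agree after truncation. Otherwise both are at least $K$. So $\mathfrak A_0[\vec d]$ and $\mathfrak A[\vec d]$ have the same truncated counts, and $\mathfrak A_0$ is not completable. □

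We can therefore choose an input of exponential size universally, choose a completion existentially, and evaluate $\varphi$ in exponential time. If $I+O=1$, all views of positive radius coincide, so this bound holds for every $r\ge1$.

For hardness, let $L\in\Pi_2^{\rm EXP}$ be given by $p$ and $G$. Let the input predicates give each element a bit and a pair in $[2^e]^2$, for a sufficiently large polynomial $e$. Let $\chi$ say: if each pair is carried by exactly one element, then the output predicates form an accepting tableau for $u\#w$, where $u$ consists of the first $2^{p(|w|)}$ bits of row 0. This sentence has polynomial size and no data atoms, so it is equivalent to $\exists x.\langle\!\langle\chi\rangle\!\rangle^r_x$. It is total iff $w\in L$.

**Theorem 4.** *Let $r\ge1$, $I\le1$ and $I+O\ge1$. If $r=1$ or $I+O=1$, then ${\rm Tot}(r,I,O)$ is $\Pi_2^{\rm EXP}$-complete.*

## 4 Undecidability results

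We show that the remaining entries of the table are undecidable. The following lemma reduces the number of cases.

**Lemma 12.** *If $1\le r\le r'$, $O\le O'$ and $I+O\ge1$, then ${\rm Tot}(r,I,O)$ reduces to ${\rm Tot}(r',I,O')$.*

*Proof.* Let $\mathit{ball}_j(x,y)$ say that $(y,j)$ is reached from a field of $x$ by a path of length at most $r$ that uses only the first $I+O$ fields of each element. Passing to the $r'$-view of $x$ creates no edge of the data graph, and removes none inside $B_{r'}(x)$. So this formula has the same meaning in the view and in the structure.

Raise the radius to $r'$, and under each modality centred at $x$ replace $y\sim_{jk}z$ by
$$\mathit{id}_{jk}(y,z)\vee\big(\mathit{ball}_j(x,y)\wedge\mathit{ball}_k(x,z)\wedge y\sim_{jk}z\big).$$
The new sentence holds iff the old one holds after the additional fields are forgotten. □

### 4.1 Radius 2, one input value and one output value

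We use no unary predicates here, so an input is just a multiset of class sizes. We list several possible *defects* of such a multiset, so that an input without defects certifies that a machine halts. We then show that the output values can exhibit any defect. The first step is close to undecidability proofs for universal Presburger arithmetic with a unary predicate [14], and uses a piecewise affine map as in [8].

Take a deterministic two-counter machine with states $[Q]$, started in state 0 with both counters zero. Its halting problem is undecidable [19]. Encode state $k$ with counter values $a,b$ after $t$ steps by $Q\cdot2^a3^b5^t+k$. One step is then described by the map
$$g(Qn+k)=Q\lambda n+k'\qquad(n\in\mathbb N,\ k\in[Q]),$$
where $\lambda$ and $k'$ depend only on $k$ and $n\bmod6$. The factor $\lambda$ is $10$ or $15$ for an increment, $5/2$ or $5/3$ for a successful decrement, and $5$ for a test that finds zero. In a halting state, $\lambda=1$ and $k'=k$. We use three properties.

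- The orbit $\{Q,g(Q),g^2(Q),\dots\}$ contains only numbers at least $Q$, and it is finite iff the machine halts.
- We have $g(i)\le16i$ for $i\ge Q$.
- With $m=6Q$, each $\rho\in[m]$ has a positive integer $a_\rho$ such that $g(m\ell+\rho)=a_\rho\ell+g(\rho)$ for all $\ell\in\mathbb N$.

Consider an input with $N$ classes. A class of size $s$ has *position* $\lfloor s/32\rfloor$, and is *odd* or *even* as $s$ is. The defects are:

1. $N\le Q$.
2. Some class has size at least $32N$.
3. Some odd class has size greater than $2N$.
4. Some even class has position $Q$.
5. Two different classes have the same position.
6. For some $i$, an odd class has position $i$ and an even class has position $g(i)$.

**Lemma 13.** *There is an input without defects iff the machine halts.*

*Proof.* Take an input without defects. By 2 and 5, each position in $[N]$ is held by exactly one class. By 1 and 4, position $Q$ is held by an odd class. If an odd class of size $s$ has position $i\ge Q$, then $32i<s\le2N$ by 3. Hence $g(i)\le16i<N$, and position $g(i)$ is held by an odd class, by 6. So the orbit is contained in $[N]$.

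Conversely, suppose that the orbit $S$ is finite, and put $N=16\max S+1$. For each $i\in[N]$, take a class of size $32i+1$ if $i\in S$, and of size $32i+2$ otherwise. This input has none of the six defects. □

**Lemma 14.** *For each defect, one can compute a formula $\psi(x)$ without unary predicates such that an input has the defect iff some completion satisfies $\exists x.\langle\!\langle\psi\rangle\!\rangle^2_x$.*

*Proof.* Let $X=\{y\mid x\sim_{11}y\}$ and $Y=\{y\mid x\sim_{21}y\}$. By (V1), these sets are the same in the view and in the structure, and both fields of their members are unchanged. Thus $X$ is the input class of $x$, and $Y$ is an input class or is empty.

*Defect 1.* The formula says that there are at most $Q$ different first values. By (V2), the view has at least $N$ of them. If all outputs are equal, it has exactly $N$.

*Defect 2.* The formula says that for every $y$, at least 32 elements $z\in X$ satisfy $z\sim_{21}y$. By (V2), this implies $|X|\ge32N$. Conversely, take $x$ in a class of that size. Let its members output each input value at least 32 times, and let all other elements output $f_1(x)$. The view is then the whole structure, and the formula holds.

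*Defect 3.* Put $X'=X\setminus\{x\}$. The formula says that each value output in $X'$ is output by exactly two members of $X'$, and that for every $y$ some $z\in X'$ satisfies $z\sim_{21}y$. This implies that $|X'|$ is even and at least $2N$. Conversely, split $X'$ into pairs and give them distinct outputs that include all input values. Let every other element output $f_1(x)$.

*Defect 4.* The formula says that $|X|\in\{32Q,32Q+2,\dots,32Q+30\}$.

*Defects 5 and 6.* Each is a finite disjunction of statements of the following form: two different classes have sizes $s_0+\ell\alpha$ and $t_0+\ell\beta$ for some $\ell\in\mathbb N$. For defect 5, take $s_0,t_0\in[32]$ and $\alpha=\beta=32$. For defect 6, take
$$s_0=32\rho+\varepsilon,\qquad t_0=32g(\rho)+\varepsilon',\qquad\alpha=32m,\qquad\beta=32a_\rho,$$
where $\rho\in[m]$ and $\varepsilon,\varepsilon'\in[32]$, with $\varepsilon$ odd and $\varepsilon'$ even.

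The formula for such a statement says that $Y$ is nonempty and different from $X$. It then quantifies $s_0$ distinct members of $X$ and $t_0$ distinct members of $Y$. It requires each value output by a remaining member of $X\cup Y$ to be output by exactly $\alpha$ remaining members of $X$ and exactly $\beta$ remaining members of $Y$. If it holds, the sizes have the required form, with $\ell$ the number of these values.

Conversely, given two such classes, set aside $s_0$ and $t_0$ elements. Split the rest into $\ell$ groups of the required composition, and give each group its own output. Choose the other outputs arbitrarily. Finally, choose $x$ in the first class, and permute the output values so that $x$ outputs the input value of the second class. □

Let $\psi$ be the disjunction of the six formulas. By Lemmas 13 and 14, $\exists x.\langle\!\langle\psi\rangle\!\rangle^2_x$ is total iff the machine does not halt. With Lemma 12, we obtain the following.

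**Theorem 5.** *The problem ${\rm Tot}(r,1,O)$ is undecidable for all $r\ge2$ and $O\ge1$, even for sentences of the form $\exists x.\langle\!\langle\psi\rangle\!\rangle^r_x$ without unary predicates.*

### 4.2 Any radius and two input values

We reduce from the existence of a doubly periodic tiling of the plane, which is undecidable [11]. Regard an element as an edge from its first value to its second, and ignore any further values. The input predicates are $h$, $v$ and one predicate for each tile. Let $\chi$ express the following conditions.

1. Each edge carries exactly one tile, and edges with the same source carry the same tile.
2. The target of each edge is the source of an $h$-edge and of a $v$-edge.
3. The tile of an $h$-edge is horizontally compatible with the tile of every edge leaving its target. The same holds vertically for $v$-edges.
4. Paths labelled $hv$ and $vh$ with the same source have the same target.

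A tiled torus gives a model of $\chi$. Conversely, in a model, choose an $h$-successor and a $v$-successor for each target. This defines two commuting maps $h,v$ on a finite set. For any target $d$, the tiles at $h^iv^j(d)$ form a tiling of $\mathbb N^2$. The powers of both maps are ultimately periodic, so a doubly periodic tiling exists.

We can write $\chi=\forall x_1\dots\forall x_4.\chi'$, where each data atom of $\chi'$ has the form $x_p\sim_{ij}z$. Introduce output predicates $M_p$ and $S_{p,i,j}$, and let
$$\psi_p(x_p)=\forall y.\Big((M_p(y)\Leftrightarrow y=x_p)\wedge\bigwedge_{i,j\le2}(S_{p,i,j}(y)\Leftrightarrow x_p\sim_{ij}y)\Big).$$
By (V1), this formula has the same meaning in the structure and in any view of $x_p$ of positive radius. Obtain $\chi''$ from $\chi'$ by replacing $x_p\sim_{ij}z$ by $S_{p,i,j}(z)$, and then each $x_p$ by $y_p$. It has no data atoms. For the specification
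$$\exists x_1\dots\exists x_4.\ \bigwedge_p\langle\!\langle\psi_p\rangle\!\rangle^r_{x_p}\wedge\Big\langle\!\!\Big\langle\exists y_1\dots\exists y_4.\bigwedge_pM_p(y_p)\wedge\neg\chi''\Big\rangle\!\!\Big\rangle^r_{x_1},$$
an input is therefore completable iff it violates $\chi$. So the specification is total iff there is no doubly periodic tiling.

**Theorem 6.** *The problem ${\rm Tot}(r,I,O)$ is undecidable for all $r\ge1$, $I\ge2$ and $O\ge0$.*

### 4.3 No input value

Given a set of tiles, let $\psi$ be a dFO sentence over two values that expresses the following conditions.

- For any two occurring values $d,d'$, between one and three elements carry $(d,d')$, and they have the same colour.
- One predicate, read as a binary relation on values, is a linear order.
- The other predicates describe a tiling of the resulting square.

The first condition makes every value a first value, so quantification over values is expressible. A model with $m$ values gives a tiling of the $m\times m$ square and has at most $3m^2$ elements. Conversely, such a tiling gives models of all sizes from $m^2$ to $3m^2$. Since $3m^2\ge(m+1)^2-1$, the sentence has models of every positive size iff every square can be tiled. This is equivalent to tileability of the plane, which is undecidable [2].

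Take $\Sigma_{\rm in}=\emptyset$ and the sentence $\exists x.\langle\!\langle\psi\rangle\!\rangle^r_x$. A completion satisfying it has a view that gives a model of $\psi$ of the same size. For the converse we use the two devices of [5, Section 4]. A model of $\psi$ is its own 3-view, since any fields $(a,i)$ and $(b,j)$ are connected through an element carrying $(f_i(a),f_j(b))$. After adding a constant third value, it is its own 2-view. Hence ${\rm Tot}(3,0,2)$ and ${\rm Tot}(2,0,3)$ are undecidable, and Lemma 12 gives the last entries of the table.

**Theorem 7.** *The problem ${\rm Tot}(r,0,O)$ is undecidable if $r\ge3$ and $O\ge2$, or if $r\ge2$ and $O\ge3$.*

## References

[1] B. Bérard, B. Bollig, M. Lehaut, N. Sznajder. Parameterized synthesis for fragments of first-order logic over data words. FoSSaCS 2020. arXiv:1910.14294.

[2] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.

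[3] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick, L. Segoufin. Two-variable logic on data words. *ACM Trans. Comput. Log.* 12(4), 2011.

[4] B. Bollig, A. Sangnier, O. Stietel. Local first-order logic with two data values. FSTTCS 2021.

[5] B. Bollig, A. Sangnier, O. Stietel. On the existential fragments of local first-order logics with data. GandALF 2022. arXiv:2209.10309.

[6] B. Bollig, A. Sangnier, O. Stietel. On the satisfiability of local first-order logics with data. *Log. Methods Comput. Sci.*, 2024. arXiv:2307.00831.

[7] D. Chistikov, C. Haase. The taming of the semi-linear set. ICALP 2016.

[8] J. H. Conway. Unpredictable iterations. Number Theory Conference, Boulder, 1972.

[9] S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.

[10] J. Grange, M. Lehaut. Synthesis for prefix first-order logic on data words. 2024. arXiv:2404.14517.

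[11] Y. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.

[12] C. Haase, P. Hofman. Tightening the complexity of equivalence problems for commutative grammars. STACS 2016. arXiv:1506.07774.

[13] L. A. Hemachandra. The strong exponential hierarchy collapses. *J. Comput. Syst. Sci.* 39(3), 1989.

[14] M. Horbach, M. Voigt, C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. 2017. arXiv:1703.01212.

[15] A. Janiczak. Undecidability of some simple formalized theories. *Fund. Math.* 40, 1953.

[16] E. Kieroński, L. Tendera. On finite satisfiability of two-variable first-order logic with equivalence relations. LICS 2009.

[17] E. Kopczyński, A. W. To. Parikh images of grammars: complexity and applications. LICS 2010.

[18] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36(3), 1988.

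[19] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] M. Mundhenk, T. Schneider. The complexity of hybrid logics over equivalence relations. *J. Log. Lang. Inf.* 18(4), 2009.

[21] C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 1981.

[22] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.
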